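\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hU}{\hat U}
\newcommand{\hV}{\hat V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Sharp Slack Threshold for Hard Regularizers\\ in Non-convex Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In factorization based matrix completion, the factors are often controlled by a hard regularizer: a convex penalty or constraint that vanishes at an exact factorization $M=UV^T$. Such a regularizer does not change the optimal value. We ask how much room it must leave around $(U,V)$ in order not to create stationary points. The answer is the Kantorovich constant $\frac12(k+1/k)$, where $k$ is the smaller of the condition numbers of $U$ and $V$. With this much slack and complete data, no regularizer that is convex and monotone in the Gram matrices of the factors creates a stationary point or a spurious local minimum. With random samples and regularizers of the row norms, the same threshold holds away from nearly rank-deficient points. With any smaller slack, row-norm constraints can create spurious local minima arbitrarily close to $M$. In particular, no constant multiple of the max norm is a safe radius. For the formulation of Sun and Luo, we deduce that their second regularizer is not needed for the local geometry, and that with it every local minimum is global.
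\end{abstract}

\section{Introduction}

Matrix completion asks for a rank-$r$ matrix $M\in\dR^{m\times n}$ given its entries on a set $\Omega$. Nuclear norm minimization solves the problem under an incoherence condition \cite{CR}. At large scale one usually fits a product $XY^T$ of two thin matrices instead. A few large rows of $X$ or $Y$ can make the observed error unrepresentative of the true error, so the row norms are commonly penalized or constrained \cite{KMO,LRSST,SL,CW,ZL}.

Sun and Luo \cite{SL} call their row penalty $G_1$ a \emph{hard regularizer}. It vanishes at an exact factorization and therefore, unlike weight decay, introduces no bias. They also noticed that this property does not settle its effect on the geometry. A factorization is determined only up to $(U,V)\mapsto(UA,VA^{-T})$, and the exact factorizations near the current point may all be penalized. The regularizer then pulls against the loss, and the two forces might cancel. To exclude this near $M$, they added a second penalty $G_2$ on the Frobenius norms, enlarged the radii, and developed a constrained perturbation analysis.

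Their argument does not tell whether such a cancellation ever occurs. This suggests the following question.
\begin{quote}
\emph{How much slack must a hard regularizer leave around an exact factorization so that it creates no stationary points of its own?}
\end{quote}

\subsection{Our contributions}

Say that a regularizer has \emph{slack} $s$ at a factorization $M=UV^T$ if it vanishes at $(\sqrt sU,\sqrt sV)$. For a matrix $U$ with condition number $\kappa(U)$, define
\begin{equation}\label{eq:chi}
\chi(U)\triangleq\tfrac12\big(\kappa(U)+\kappa(U)^{-1}\big),\qquad
\chi(U,V)\triangleq\min\{\chi(U),\chi(V)\}.
\end{equation}

1) Slack $\chi(U,V)$ suffices. With complete data, every stationary point of the regularized objective is then a stationary point of the loss, and every local minimum is global (Theorem \ref{thm:full}). This covers bounds on row norms, Frobenius norms and spectral norms, and penalties of any weight. With random samples and slack $(1+\epsilon)\chi(U,V)$, a regularizer of the row norms admits no inexact incoherent stationary point, except possibly nearly rank-deficient ones (Theorem \ref{thm:sampled}).

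2) The constant cannot be lowered. For any smaller slack, there are incoherent rank-two instances in which row-norm constraints create a spurious local minimum at relative distance $O(n^{-1/2})$ from $M$ (Theorem \ref{thm:sharp}). This happens at every sampling rate $p\gg\log n/n$, including $p=1$.

3) We clarify the role of $G_2$ in \cite{SL}. It can be dropped from the local theory, and the region free of spurious stationary points grows from Frobenius radius $O(\Sigma_{\min}/(r^{1.5}\kappa))$ to spectral radius $0.99\,\Sigma_{\min}$ (Corollary \ref{cor:one}). If $G_2$ is kept, there is no spurious local minimum anywhere, even when the row penalty is replaced by a constraint (Theorem \ref{thm:global}).

\subsection{Related works}

\textbf{Constraints on the factors.}
Projected gradient methods with norm constraints were analyzed near a solution in \cite{CW,ZL,PKBCS}, using symmetric factorizations or a balancing term such as $\|X^TX-Y^TY\|_F^2$. Row constraints without balancing give the factorized max-norm model of \cite{LRSST}. The general guarantees for models of this type concern sufficiently wide factors \cite{BMP}. Zhang \cite{Z} showed that nonnegativity constraints can create spurious local minima even with complete data. His constraints break the rotation symmetry, whereas ours are Euclidean balls with an exact factorization deep in their interior. We know of no earlier result that identifies the slack needed by norm constraints.

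\textbf{Global geometry.}
Spurious local minima in matrix completion were first excluded in \cite{GLM}, with extensions in \cite{GJZ,CL,CLM}. The result closest to Theorem \ref{thm:global} is \cite[Theorem 2.5]{CLM}. It uses a balancing term and a quartic row penalty whose radius is a sufficiently large constant times the natural one and whose weight lies in a prescribed window. Constraints are not covered. Without regularizers, second-order critical points of unbalanced factorizations were studied in \cite{HLB}; our descent direction in Appendix \ref{app:global} is a variant of the rank-one direction used there. For weight decay, where stationarity itself forces balance, see \cite{OPY,MZ}.

\textbf{Specific algorithms.}
The row penalty or the balancing term can be omitted along particular trajectories of gradient descent \cite{CLL,MLC}, and specially initialized methods have near-optimal sample complexity \cite{CLY}. Those results do not describe the stationary points of a regularized objective.

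\subsection{Proof Overview and Techniques}

\textbf{Why perturbation analysis does not apply.}
The method of \cite[Propositions 4.1 and 4.2]{SL} finds a nearby exact factorization that the regularizer does not oppose. With row constraints alone there may be none. Let $M=u\mathbf 1^T$ with $u=(2,1,\dots,1)^T\in\dR^n$, and bound all entries of the factors by some $\beta\ge2$. The feasible pair $(\beta\mathbf 1,\mathbf 1/\beta)$ has relative error at most $n^{-1/2}$. Yet every feasible exact factorization changes $n-1$ entries of the first factor by at least $\beta/2$.

\vspace{0.2cm}
\textbf{Basic idea: the multipliers vanish.}
We work with the multipliers instead. They define weighted norms in which, by the slack assumption, $U$ and $V$ are smaller than $X$ and $Y$ by a factor $\sqrt s$. On the other hand, each column of $XY^T$ is a ridge regression fit to a column of $M$, so it is a shrunken copy of that column. In the coordinates given by $U$, this shrinkage can increase the norm, but only by the Kantorovich constant $\chi(U)$. If $s\ge\chi(U)$, the two facts are compatible only when the regularizer exerts no force.

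\vspace{0.2cm}
\textbf{Sampling.}
We repeat the argument column by column, in the inner product defined by the observed entries. The errors are controlled by the spectral gap of the sampling pattern, as in \cite{BJ,CL}. A first estimate places the stationary point near $M$. A second estimate, whose errors are proportional to the residual, shows that the residual is zero.

\vspace{0.2cm}
\textbf{Sharpness.}
Most rows and columns of our example are small and fix the subspaces. One large row and one large column compete for the remaining freedom $A$. This reduces the problem to minimizing a convex quadratic in four variables under one bilinear constraint. Problems with a single quadratic constraint can have non-global local minima \cite{Mar}, and we construct one whenever $s<\chi$.

\subsection{Other Remarks}

The threshold is sharp in the worst case over instances with a given value of $\chi$. A particular instance may need less slack. For fixed $\mu,r,\kappa$ our sampling conditions have the optimal order $np\gtrsim\log m$, but their dimension-free terms are larger than the term $\mu^2r^2\kappa^2$ obtained in \cite{CLM} for square matrices and the balanced formulation. For $p<1$ we do not decide whether $G_1$ alone admits nearly rank-deficient local minima.

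\subsection{Notations and organization}

\textbf{Notations.}
Let $m\ge n\ge2$. The compact SVD of $M$ is $\hU\Sigma\hV^T$, with extreme singular values $\Sigma_{\max}$ and $\sigma\triangleq\Sigma_{\min}$, and $\kappa=\Sigma_{\max}/\sigma$. Put $P=\hU\hU^T$ and $Q=\hV\hV^T$. For a matrix $A$, we write $A^{(i)}$ for its $i$th row, $\|A\|_{2,\infty}$ for its largest row norm, $\sigma_r(A)$ for its $r$th singular value and $A^\dag$ for its pseudo inverse. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $C,c$ denote positive numerical constants that may change from line to line.

\textbf{Organization.}
Section \ref{sec:form} gives the formulation, and Section \ref{sec:main} states the results and the main lemmas. Section \ref{sec:full} treats complete data, Section \ref{sec:det} treats sampling, and Section \ref{sec:sharp} proves sharpness. Theorem \ref{thm:global} is proved in Appendix \ref{app:global}.

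\section{Problem Formulation}\label{sec:form}

\subsection{Assumptions}

\textbf{Incoherence condition.}
We assume $\|\hU\|_{2,\infty}^2\le\mu r/m$ and $\|\hV\|_{2,\infty}^2\le\mu r/n$.

\textbf{Random sampling model.}
Each entry belongs to $\Omega$ independently with probability $p$. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. Put $\cH=p^{-1}\mathcal P_\Omega$ and $\|A\|_\cH^2=\ip{\cH A}{A}$.

\subsection{Problem formulation}

We minimize over $X\in\dR^{m\times r}$ and $Y\in\dR^{n\times r}$ the function
\[
\tilde F(X,Y)\triangleq F(X,Y)+G(X,Y),\qquad F(X,Y)\triangleq\tfrac12\|M-XY^T\|_\cH^2 .
\]
Throughout, $Z=XY^T$, $R=M-Z$ and $S=\cH R$. The $j$th columns of $M,Z,R$ are $M_j,Z_j,R_j$. A point is \emph{exact} if $Z=M$ and $G(X,Y)=0$.

\begin{Def}
A regularizer is a function $G(X,Y)=\frac12g_1(XX^T)+\frac12g_2(YY^T)$, where $g_1,g_2$ are closed convex functions from symmetric matrices to $[0,\infty]$ that are finite near $0$ and nondecreasing in the semidefinite order. It is diagonal if $g_1,g_2$ depend only on the diagonal entries. It has slack $s\ge1$ at a factorization $M=UV^T$ with $r$ columns if $G(\sqrt sU,\sqrt sV)=0$.
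\end{Def}

A point is \emph{stationary} if there are $\Lambda_1\in\partial g_1(XX^T)$ and $\Lambda_2\in\partial g_2(YY^T)$ such that
\begin{equation}\label{eq:kkt}
SY=\Lambda_1X,\qquad S^TX=\Lambda_2Y .
\end{equation}
For smooth penalties this means $\nabla\tilde F=0$, and for constraints it is the KKT condition. The multipliers $\Lambda_k$ are positive semidefinite by monotonicity, and they are diagonal if $G$ is.

Every local minimum with finite value is stationary, by the chain rule \cite[Theorem 10.6]{RW}. Its qualification condition asks that no nonzero normal $\Lambda$ to $\operatorname{dom}g_1$ at $XX^T$ satisfy $\Lambda X=0$, and likewise for $g_2$. This holds because such a $\Lambda$ would satisfy $\ip{\Lambda}{A}\le0$ for all $A$ near $0$.

\textbf{The regularizers of Sun and Luo.}
Given $\beta_T$, let $\beta_1^2=3\mu r\beta_T^2/m$, $\beta_2^2=3\mu r\beta_T^2/n$ and $G_0(z)=\max\{0,z-1\}^2$. Define
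\begin{align*}
G_1&\triangleq\rho_1\sum_iG_0\Big(\frac{3\|X^{(i)}\|^2}{2\beta_1^2}\Big)+\rho_1\sum_jG_0\Big(\frac{3\|Y^{(j)}\|^2}{2\beta_2^2}\Big),\\
G_2&\triangleq\rho_2\,G_0\Big(\frac{3\|X\|_F^2}{2\beta_T^2}\Big)+\rho_2\,G_0\Big(\frac{3\|Y\|_F^2}{2\beta_T^2}\Big).
\end{align*}
Both are diagonal. We allow $\rho_1=\infty$, which stands for the corresponding constraints. The formulation of \cite{SL}, divided by $p$, is $F+G_1+G_2$ with $\beta_T^2=20r\Sigma_{\max}$ and $\rho_1=\rho_2=c\sigma^2/(r^3\kappa^2)$.

The balanced factorization $(\hU\Sigma^{1/2},\hV\Sigma^{1/2})$ has $\chi$ of order $\sqrt\kappa$. A better reference is
\begin{equation}\label{eq:anchor}
U=\Sigma_{\max}^{1/2}\hU,\qquad V=\Sigma_{\max}^{-1/2}\hV\Sigma,\qquad\text{for which }\chi(U,V)=1 .
\end{equation}
At this factorization $G_1$ has slack $2$ if $\beta_T^2\ge\Sigma_{\max}$, and $G_1+G_2$ has slack $2$ if $\beta_T^2\ge3r\Sigma_{\max}$.

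\section{Main Results}\label{sec:main}

The first result is deterministic and needs no incoherence.

\begin{thm}\label{thm:full}(Complete data)
Let $p=1$ and let $G$ have slack $s\ge\chi(U,V)$ at some factorization $M=UV^T$. Then every stationary point of $\tilde F$ satisfies $G=0$ and $\nabla F=0$, and every local minimum is exact. The same holds if $X,Y$ have more than $r$ columns.
\end{thm}

Thus it is enough that $G$ vanish at a factorization in which one factor is a multiple of an orthonormal basis. In rank one every factorization is of this kind.

For any $\beta_1,\beta_2>0$, define
\[
K_1\triangleq\{(X,Y):\|X\|_{2,\infty}\le\beta_1,\ \|Y\|_{2,\infty}\le\beta_2\},\qquad L\triangleq\sqrt{mn}\,\beta_1\beta_2/\sigma .
\]

\begin{thm}\label{thm:sampled}(Random samples)
Let $\epsilon\in(0,1]$ and suppose
\begin{equation}\label{eq:sample}
np\ge C\epsilon^{-2}\mu r\,(\log m+\kappa^2L^2).
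\end{equation}
With probability at least $1-m^{-4}$, the following holds for every diagonal $G$ that has slack $s\ge(1+\epsilon)\chi(U,V)$ at a factorization with $(\sqrt sU,\sqrt sV)\in K_1$. Every stationary point in $K_1$ with $\sigma_r(XY^T)\ge\sigma/100$ is exact.
\end{thm}

The next result shows that the constant $\chi$ is optimal in both theorems.

\begin{thm}\label{thm:sharp}(Sharpness)
Fix $1\le s<\bar\chi$. For even $n$ there are rank-two matrices $M=UV^T$ of size $(n+1)\times(n+1)$, with $\mu,\kappa$ bounded, $\sigma$ of order $n$ and $\chi(U,V)\to\bar\chi$, such that
\[
G=\rho\sum_iG_0(\|X^{(i)}\|^2)+\rho\sum_jG_0(\|Y^{(j)}\|^2)
\]
has slack $s$ at $(U,V)$ and the following holds. If $np/\log n\to\infty$ and $\rho/n\to\infty$, then with probability tending to one $\tilde F$ has a local minimum with
\[
\tilde F(X,Y)>0,\qquad \|M-XY^T\|_F=O(\sigma/\sqrt n).
\]
The values $p=1$ and $\rho=\infty$ are allowed. The implied constants depend only on $s$ and $\bar\chi$.
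\end{thm}

The max norm of $M$ is the least value of $\|U\|_{2,\infty}\|V\|_{2,\infty}$ over its factorizations. Here it is at most $1/s$, and $s$ is arbitrary. So the factorized max-norm model of width $r$ can have spurious local minima when its radius exceeds the max norm of $M$ by any prescribed factor.

We now apply these ideas to the formulation of \cite{SL}.

\begin{coro}\label{cor:one}(One regularizer)
Let $G=G_1$ with $\beta_T^2\ge\Sigma_{\max}$ and $\mu r\Sigma_{\max}^2/n\le\rho_1\le\infty$. Assume \eqref{eq:sample} with $\epsilon=1$ and $L=3\mu r\beta_T^2/\sigma$. With probability at least $1-m^{-4}$, every stationary point with $\|M-XY^T\|_2\le0.99\sigma$, or with $\tilde F\le0.4\sigma^2$, is exact.
\end{coro}

Consequently, any monotone algorithm with stationary limit points recovers $M$ once it reaches the level $0.4\sigma^2$. No restriction on its steps is needed. The constant $0.99$ cannot be replaced by $1$, because for $p=1$ the rank-$(r-1)$ truncation of $M$ is stationary. For $\beta_T^2=\Sigma_{\max}$ the sampling condition is $np\ge C(\mu r\log m+\mu^3r^3\kappa^4)$.

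\begin{thm}\label{thm:global}(Two regularizers)
Let $G=G_1+G_2$ with $\beta_T^2=20r\Sigma_{\max}$, $\mu r\Sigma_{\max}^2/n\le\rho_1\le\infty$ and $\rho_2=\nu\sigma^2$, where $0<\nu\le10^{-5}$. If
\begin{equation}\label{eq:sample2}
np\ge C\big(\mu r\log m+\mu^2r^5\kappa^2(\kappa^2+\nu^{-1})\big),
\end{equation}
then with probability at least $1-m^{-4}$ every local minimum of $\tilde F$ is exact.
\end{thm}

For $\nu=10^{-5}$ the condition is $np\ge C(\mu r\log m+\mu^2r^5\kappa^4)$. With the weights of \cite{SL}, the last term becomes $\mu^2r^8\kappa^4$. For comparison, the local result of \cite{SL} assumes $np\ge C(\mu r\kappa^2\log n+\mu^2r^7\kappa^6)$ in the square case.

\subsection{Proof of Theorem \ref{thm:sampled} and main lemmas}

Let $D$ be the matrix with entries $p^{-1}1_{(i,j)\in\Omega}-1$. Let $H_j\in\dR^{m\times m}$ and $H_i'\in\dR^{n\times n}$ be the diagonal matrices by which $\cH$ acts on column $j$ and on row $i$. The first lemma collects two standard facts.

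\begin{lemma}\label{lem:prob}
If $np\ge C\epsilon^{-2}\mu r\log m$, then with probability at least $1-m^{-4}$, for all $i,j$,
\begin{equation}\label{eq:event}
\|D\|_2\le\omega,\qquad\|\hU^TH_j\hU-I\|_2\le\epsilon/10,\qquad\|\hV^TH_i'\hV-I\|_2\le\epsilon/10,
\end{equation}
where $\omega=C\sqrt{m/p}$.
\end{lemma}

\emph{Proof:}
Consider a graph on $N$ vertices whose edges are independent, with probabilities at most $d/N$, where $d\ge\log N$. Its adjacency matrix is within $C\sqrt d$ of its mean in spectral norm with probability at least $1-N^{-5}$ \cite[Theorem 5.2]{LR}. Apply this to the bipartite graph $\Omega$.

Next, consider a sum of independent positive semidefinite $r\times r$ matrices of norm at most $B$. If the sum has mean $I$, it deviates from $I$ by more than $x\le1$ with probability at most $2re^{-x^2/(3B)}$ \cite[Theorem 1.1]{T}. Take $B=\mu r/(np)$ and use a union bound. $\Box$

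\vspace{0.2cm}
The second lemma is deterministic and is proved in Section \ref{sec:det}. For $(X,Y)\in K_1$ define
\begin{equation}\label{eq:eta}
\eta\triangleq\frac\omega\sigma\max\Big\{\sqrt r\,\beta_1\beta_2,\ \sqrt{\tfrac{\mu r}m}\,\beta_2\|X\|_F,\ \sqrt{\tfrac{\mu r}n}\,\beta_1\|Y\|_F\Big\}.
\end{equation}
At a stationary point, \eqref{eq:kkt} gives $X^T\Lambda_1X=X^TSY=Y^T\Lambda_2Y$. We denote the trace of this matrix by
\[
\tau\triangleq\ip SZ=\|\Lambda_1^{1/2}X\|_F^2=\|\Lambda_2^{1/2}Y\|_F^2 .
\]

\begin{lemma}\label{lem:det}
Assume \eqref{eq:event}, let $G$ be as in Theorem \ref{thm:sampled}, and let $(X,Y)\in K_1$ be stationary.\\
(a) We have $\tau\le110\,\eta^2\sigma^2/\epsilon^2$.\\
(b) If $\kappa\eta\le c\epsilon$ and $\sigma_r(Z)\ge\sigma/100$, then $(X,Y)$ is exact.
\end{lemma}

\emph{Proof of Theorem \ref{thm:sampled}:}
On $K_1$ we have $\|X\|_F\le\sqrt m\beta_1$ and $\|Y\|_F\le\sqrt n\beta_2$. Hence $\eta\le CL\sqrt{\mu r/(np)}$, and \eqref{eq:sample} gives $\kappa\eta\le c\epsilon$. Apply the two lemmas. $\Box$

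\vspace{0.2cm}
For a diagonal regularizer write $\Lambda_2=\operatorname{diag}(\lambda_j)$. Multiplying row $j$ of $S^TX=\Lambda_2Y$ by $Y^{(j)}$ gives
\begin{equation}\label{eq:ridge}
0\le\lambda_j\|Y^{(j)}\|^2=(M_j-Z_j)^TH_jZ_j\le\tfrac14M_j^TH_jM_j\le\tfrac{1.1}4\|M_j\|^2,
\end{equation}
where the last step uses \eqref{eq:event}.

\begin{claim}\label{cl:K1}
Assume \eqref{eq:event} and $\rho_1\ge\mu r\Sigma_{\max}^2/n$. Then all stationary points of $F+G_1$ and of $F+G_1+G_2$ lie in $K_1$.
\end{claim}

\emph{Proof:}
This is clear for $\rho_1=\infty$. Otherwise suppose $z=3\|Y^{(j)}\|^2/(2\beta_2^2)>3/2$. Then $\lambda_j\|Y^{(j)}\|^2\ge4\rho_1z(z-1)>3\rho_1$. Since $\|M_j\|^2\le\mu r\Sigma_{\max}^2/n$, this contradicts \eqref{eq:ridge}. The rows of $X$ are treated in the same way. $\Box$

\vspace{0.2cm}
\emph{Proof of Corollary \ref{cor:one}:}
By \eqref{eq:anchor}, Claim \ref{cl:K1} and Theorem \ref{thm:sampled}, it suffices to check $\sigma_r(Z)\ge\sigma/100$. This follows from Weyl's inequality if $\|R\|_2\le0.99\sigma$. If $\|R\|_2>0.99\sigma$, Proposition \ref{prop:samp}(a) below gives $2F\ge0.99(0.99-3\eta)\sigma^2>0.8\sigma^2$. $\Box$

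\section{Proof of Theorem \ref{thm:full}}\label{sec:full}

\subsection{Preliminary analysis}

The following facts hold for every $\Omega$ and for factors $X,Y$ of any width.

\begin{prop}\label{prop:mult}
Let $(X,Y)$ be stationary and let $G$ have slack $s$ at $(U,V)$.\\
(a) $\|\Lambda_1^{1/2}U\|_F^2\le\tau/s$, $\ \|\Lambda_2^{1/2}V\|_F^2\le\tau/s$ and $G(X,Y)\le\tau$.\\
(b) If the columns of $B_1$ lie in the range of $X$, or those of $B_2$ lie in the range of $Y$, then
\[
|\ip S{B_1B_2^T}|\le\|\Lambda_1^{1/2}B_1\|_F\|\Lambda_2^{1/2}B_2\|_F .
\]
\end{prop}

\emph{Proof:}
The subgradient inequality gives
\[
0=g_1(sUU^T)\ge g_1(XX^T)+s\|\Lambda_1^{1/2}U\|_F^2-\tau,
\]
and likewise for $g_2$. This proves (a). For (b), suppose $B_2=YA$. Then
\[
|\ip S{B_1B_2^T}|=|\ip{\Lambda_1XA}{B_1}|\le\|\Lambda_1^{1/2}B_1\|_F\|\Lambda_1^{1/2}XA\|_F .
\]
The last factor equals $\|\Lambda_2^{1/2}YA\|_F$ because $X^T\Lambda_1X=Y^T\Lambda_2Y$. The other case is symmetric. $\Box$

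\vspace{0.2cm}
Put $W_1\triangleq(I-P)Z$ and $W_2\triangleq Z(I-Q)$. Since $PZ=U(U^\dag Z)$, the proposition yields
\begin{equation}\label{eq:basic}
\tau-\ip S{W_1}=\ip S{PZ}\le\sqrt{\tau/s}\;\|U^\dag Z\Lambda_2^{1/2}\|_F .
\end{equation}
We bound the last factor with a classical form of the Kantorovich inequality \cite{GR}.

\begin{prop}\label{prop:kant}
Let $T$ be positive definite, and let $\zeta,v$ be vectors or matrices with $\ip\zeta{T\zeta}\le\ip v{T\zeta}$. Then $\|\zeta\|_F\le\chi(T^{1/2})\|v\|_F$. If the hypothesis is strict, so is the conclusion.
\end{prop}

\emph{Proof:}
Let $l_1,l_2$ be the smallest and largest eigenvalues of $T$. Since $(l_2I-T)(T-l_1I)\succeq0$,
\[
2\sqrt{l_1l_2}\,\|\zeta\|_F\|T\zeta\|_F\le\|T\zeta\|_F^2+l_1l_2\|\zeta\|_F^2\le(l_1+l_2)\ip\zeta{T\zeta}\le(l_1+l_2)\|v\|_F\|T\zeta\|_F .
\]
Finally, $(l_1+l_2)/(2\sqrt{l_1l_2})=\chi(T^{1/2})$. $\Box$

\subsection{Stationary points}

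Let $p=1$, so that $S=R$. By transposition we may assume $s\ge\chi(U)$. Suppose $\tau>0$. Then $\Lambda_2Y\ne0$, and by \eqref{eq:kkt}
\[
\ip{R\Lambda_2^{1/2}}{Z\Lambda_2^{1/2}}=\ip{R^TX}{\Lambda_2Y}=\|\Lambda_2Y\|_F^2>0 .
\]
With $T=U^TU$, $\zeta=U^\dag Z\Lambda_2^{1/2}$ and $v=V^T\Lambda_2^{1/2}$, this implies
\[
\ip\zeta{T\zeta}\le\|Z\Lambda_2^{1/2}\|_F^2<\ip{M\Lambda_2^{1/2}}{Z\Lambda_2^{1/2}}=\ip v{T\zeta}.
\]
Propositions \ref{prop:kant} and \ref{prop:mult}(a) give $\|\zeta\|_F<\chi(U)\sqrt{\tau/s}$. Since $\ip R{W_1}=-\|W_1\|_F^2$, inequality \eqref{eq:basic} yields $\tau<\chi(U)\tau/s\le\tau$, a contradiction.

Therefore $\tau=0$. It follows that $\Lambda_1X=0$, $\Lambda_2Y=0$ and $G(X,Y)=0$, and then $\nabla F=0$ by \eqref{eq:kkt}.

\subsection{Local minima}

It remains to check that a constraint cannot turn a saddle point of $F$ into a local minimum. Suppose $(X,Y)$ is a local minimum with $R\ne0$. As $RY=0$ and $X^TR=0$, we have $r=\operatorname{rank}Z+\operatorname{rank}R$. So one factor, say $Y$, has a unit null vector $e$. Also $\ip RM=\|R\|_F^2>0$, so some column $u$ of $U$ and the corresponding column $v$ of $V$ satisfy $u^TRv>0$.

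Let $w=Xe$ and $X_0=X-twe^T$ for a small fixed $t\in(0,1)$. Then $X_0Y^T=Z$ and $X_0X_0^T\preceq XX^T$. Hence $(X_0,Y)$ has the same objective value and is also a local minimum. For $\gamma\in(0,1]$ and small $\delta>0$, put $\lambda=\delta^2/t$ and
\[
X_\delta=\sqrt{1-\lambda}\,(X_0+\delta ue^T),\qquad Y_\delta=\sqrt{1-\lambda}\,(Y+\gamma\delta ve^T).
\]
By convexity of $x\mapsto xx^T$,
\[
((1-t)w+\delta u)((1-t)w+\delta u)^T\preceq ww^T+\lambda uu^T .
\]
Hence $X_\delta X_\delta^T\preceq(1-\lambda)XX^T+\lambda UU^T$. Since $Ye=0$, also $Y_\delta Y_\delta^T\preceq(1-\lambda)YY^T+\lambda VV^T$. Convexity and monotonicity now give $G(X_\delta,Y_\delta)=0$.

On the other hand, $X_\delta Y_\delta^T=(1-\lambda)[Z+\gamma\delta((1-t)w+\delta u)v^T]$. Using $\ip RZ=0$ and $w^TR=0$, we get
\[
F(X_\delta,Y_\delta)-F(X_0,Y)=-\gamma\delta^2u^TRv+\tfrac12\gamma^2\delta^2(1-t)^2\|w\|^2\|v\|^2+O(\delta^3).
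\]
For a small fixed $\gamma$ this is negative for all small $\delta$, a contradiction. $\Box$

\section{Proof of Lemma \ref{lem:det}}\label{sec:det}

We assume \eqref{eq:event} throughout. Nothing in this section uses $m\ge n$, so each statement also holds for the transposed problem. For $(X,Y)\in K_1$ define
\[
h\triangleq\omega\max\Big\{\sqrt{\tfrac{\mu r}m}\,\beta_2\|(I-P)X\|_F,\ \sqrt{\tfrac{\mu r}n}\,\beta_1\|(I-Q)Y\|_F\Big\}\le\eta\sigma .
\]
If $\sigma_r(Z)>0$, then
\begin{equation}\label{eq:perp}
\|(I-P)X\|_F\le\frac{\|W_1\|_F}{\sigma_r(Y)}\le\frac{\|R\|_F\|X\|_F}{\sigma_r(Z)},
\qquad\text{and so}\qquad h\le\frac{\eta\sigma\|R\|_F}{\sigma_r(Z)} .
\end{equation}

\subsection{Bounds on the sampling error}

Write $\|x\|_j^2=x^TH_jx$. The matrix $\Pi_j=\hU(\hU^TH_j\hU)^{-1}\hU^TH_j$ is the projection onto the range of $M$ that is orthogonal for this seminorm. Let
\[
f_j\triangleq\Pi_jZ_j-PZ_j,\qquad\gamma_j\triangleq\|\hU^T(H_j-I)(I-P)X\|_F .
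\]
Since $f_j=\Pi_j(I-P)Z_j$ and $\hU^T(I-P)=0$, we have $\|f_j\|\le2\gamma_j\|Y^{(j)}\|$. Let $a_k$ and $b_l$ be the columns of $\hU$ and $(I-P)X$, and let $\circ$ denote the entrywise product. Then
\begin{equation}\label{eq:f}
\sum_j\gamma_j^2=\sum_{k,l}\|D^T(a_k\circ b_l)\|^2\le\omega^2\frac{\mu r}m\|(I-P)X\|_F^2\le\frac{h^2}{\beta_2^2},
\qquad\text{so}\quad\sum_j\|f_j\|^2\le4h^2 .
\end{equation}

\begin{prop}\label{prop:samp}
Suppose $M$ has a factorization in $K_1$, and let $(X,Y)$ be any point of $K_1$.\\
(a) $\sqrt r\|S-R\|_2\le2\eta\sigma$ and $\big|\|R\|_\cH^2-\|R\|_F^2\big|\le3\eta\sigma\|R\|_F$.\\
(b) For $k=1,2$, $\ \ip S{W_k}\le2\eta^2\sigma^2-\frac12\|W_k\|_F^2$ and $\ip S{W_k}\le3h\|R\|_\cH$.\\
(c) If $\|R\|_2\le\sigma/2$ and $\eta\le1/24$, then $\|R\|_F\le12\|R\|_\cH$ and $h\le24\eta\|R\|_\cH$.
\end{prop}

\emph{Proof:}
(a) For matrices $A,B$ with columns $a_k,b_k$ and unit vectors $x,y$,
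\[
x^T(D\circ AB^T)y=\sum_k(x\circ a_k)^TD(y\circ b_k)\le\omega\|A\|_{2,\infty}\|B\|_{2,\infty}.
\]
Apply this to both terms of $S-R=D\circ M-D\circ Z$. The second assertion follows from $\|R\|_*\le\sqrt{2r}\|R\|_F$.

(b) By (a), $\ip S{W_1}\le-\|W_1\|_F^2+2\eta\sigma\|W_1\|_F$, which gives the first bound. Column $j$ of $W_1$ is $f_j+(I-\Pi_j)Z_j$, and
\[
R_j^TH_j(I-\Pi_j)Z_j=-\|(I-\Pi_j)Z_j\|_j^2\le0 .
\]
Hence $\ip S{W_1}\le\sum_j\|R_j\|_j\|f_j\|_j$. Now use $\|f_j\|_j^2\le1.1\|f_j\|^2$ and \eqref{eq:f}.

(c) We have $PR_j=\Pi_jR_j+f_j$ and $\|\Pi_jR_j\|\le2\|R_j\|_j$. Thus $\|PR\|_F\le2\|R\|_\cH+2h$, and the same bound holds for $\|RQ\|_F$. Since $\sigma_r(\hU^TZ\hV)\ge\sigma/2$ and $Z$ has rank $r$,
\[
(I-P)Z(I-Q)=(I-P)R\hV\,(\hU^TZ\hV)^{-1}\,\hU^TR(I-Q).
\]
This matrix has Frobenius norm at most $\|PR\|_F$. Therefore
\[
\|R\|_F\le2\|PR\|_F+\|RQ\|_F\le6\|R\|_\cH+6h .
\]
By \eqref{eq:perp}, $h\le2\eta\|R\|_F\le\|R\|_F/12$, and both assertions follow. $\Box$

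\subsection{Upper bound on $\tau$}

From now on $(X,Y)$ and $G$ are as in Lemma \ref{lem:det}.

\begin{prop}\label{prop:col}
For every factorization $M=U_0V_0^T$ with $r$ columns,
\[
\|U_0^\dag Z\Lambda_2^{1/2}\|_F\le(1+\epsilon/5)\,\chi(U_0)\|\Lambda_2^{1/2}V_0\|_F+2\|U_0^\dag\|_2\|U\|_2\,h/\sqrt s .
\]
\end{prop}

\emph{Proof:}
Write $\Pi_jZ_j=U_0\zeta_j$, $M_j=U_0v_j$ and $T_j=U_0^TH_jU_0$. By \eqref{eq:ridge},
\[
\zeta_j^TT_j\zeta_j\le\|Z_j\|_j^2\le M_j^TH_jZ_j=v_j^TT_j\zeta_j .
\]
By \eqref{eq:event}, $\kappa(T_j^{1/2})\le(1+\epsilon/5)\kappa(U_0)$. So Proposition \ref{prop:kant} gives $\|\zeta_j\|\le(1+\epsilon/5)\chi(U_0)\|v_j\|$.

Next, $\|M_j\|\le\|U\|_2\beta_2/\sqrt s$. Hence \eqref{eq:ridge} and \eqref{eq:f} give
\[
\sum_j\lambda_j\|f_j\|^2\le4\max_j\big(\lambda_j\|Y^{(j)}\|^2\big)\sum_j\gamma_j^2\le1.1\,\|U\|_2^2h^2/s .
\]
Since $U_0^\dag Z_j=\zeta_j-U_0^\dag f_j$, the triangle inequality completes the proof. $\Box$

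\vspace{0.2cm}
Insert the case $U_0=U$ into \eqref{eq:basic} and use $\kappa(U)\le2\chi(U)$. Together with the transposed statement, this gives
\begin{equation}\label{eq:master}
\tau-\ip S{W_1}\le\frac{\chi(U)}s\,\Gamma,\qquad\tau-\ip S{W_2}\le\frac{\chi(V)}s\,\Gamma,
\qquad\Gamma\triangleq(1+\epsilon/5)\tau+4h\sqrt\tau .
\end{equation}
Assume without loss of generality that $s\ge(1+\epsilon)\chi(U)$. We have $1-\frac{1+\epsilon/5}{1+\epsilon}\ge\frac{2\epsilon}5$ and $4h\sqrt\tau\le\frac\epsilon5\tau+\frac{20}\epsilon h^2$. Therefore
\begin{equation}\label{eq:tau}
\frac\epsilon5\,\tau\le\ip S{W_1}+\frac{20}\epsilon h^2 .
\end{equation}
The first bound of Proposition \ref{prop:samp}(b) and $h\le\eta\sigma$ now yield
\begin{equation}\label{eq:tau2}
\frac\epsilon5\,\tau+\frac12\|W_1\|_F^2\le\frac{22}\epsilon\,\eta^2\sigma^2,
\end{equation}
which proves part (a) of the lemma.

\subsection{The residual is small}

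Assume $\sigma_r(Z)\ge\sigma/100$, and let $\delta\triangleq\kappa\eta/\epsilon$ be smaller than a suitable numerical constant. Put $t\triangleq\tau+h^2$. By part (a), $\kappa t\le C\delta^2\sigma^2$. From $V^T=U^\dag M$ and $\kappa(U)\le2s$ we obtain
\begin{equation}\label{eq:UV}
\|U\|_2\|V\|_2\le2s\kappa\sigma,\qquad\chi(V)\le\kappa(V)\le\|U\|_2\|V\|_2/\sigma\le2s\kappa .
\end{equation}
By \eqref{eq:master} and Proposition \ref{prop:samp}(b), $\frac12\|W_2\|_F^2\le2\eta^2\sigma^2+C\kappa t$. With \eqref{eq:tau2}, this shows $\|W_1\|_F,\|W_2\|_F\le C\delta\sigma$. Consequently $\sigma_r(\hU^TZ)$ and $\sigma_r(Z\hV)$ are at least $\sigma/200$.

Let $\hat X,\hat Y$ be orthonormal bases of the ranges of $X,Y$, and let $P_X,P_Y$ be the corresponding projections. We have $\hU^TZ=(\hU^TZ\hat Y)\hat Y^T$. Proposition \ref{prop:col} with $U_0=\hU$ and $V_0=VU^T\hU$ therefore gives the first of the following bounds, and the second is its transpose:
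\[
\|\Lambda_2^{1/2}\hat Y\|_F\le\frac{C\|U\|_2}\sigma\sqrt{\frac ts},\qquad
\|\Lambda_1^{1/2}\hat X\|_F\le\frac{C\|V\|_2}\sigma\sqrt{\frac ts}.
\]
Apply Proposition \ref{prop:mult} to the products $(M\hat Y)\hat Y^T$, $\hat X(M^T\hat X)^T$ and $(P_XR\hat Y)\hat Y^T$. Using \eqref{eq:UV} and $\ip SZ\ge0$, we get
\begin{equation}\label{eq:tangent}
\ip S{RP_Y}\le C\kappa t,\qquad\ip S{P_XR}\le C\kappa t,\qquad|\ip S{P_XRP_Y}|\le C\kappa t\,\|R\|_2/\sigma .
\end{equation}
By Proposition \ref{prop:samp}(a), $\|RP_Y\|_F^2\le C\kappa t+2\eta\sigma\|RP_Y\|_F$. Hence $\|RP_Y\|_F\le C\delta\sigma$, and likewise $\|P_XR\|_F\le C\delta\sigma$. In particular $\sigma_r(\hat X^TM\hat Y)\ge\sigma/200$. Since $M$ has rank $r$,
\[
R_\perp\triangleq(I-P_X)R(I-P_Y)=(I-P_X)R\hat Y\,(\hat X^TM\hat Y)^{-1}\,\hat X^TR(I-P_Y).
\]
Thus
\begin{equation}\label{eq:split}
R=RP_Y+P_XR-P_XRP_Y+R_\perp,\qquad\|R_\perp\|_*\le200\,\|RP_Y\|_F\|P_XR\|_F/\sigma .
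\end{equation}
It follows that $\|R\|_F\le C\delta\sigma$, and then $\|S\|_2\le C\delta\sigma$ by Proposition \ref{prop:samp}(a).

\subsection{The residual is zero}

Take the inner product of the decomposition \eqref{eq:split} with $S$. By \eqref{eq:tangent},
\[
\|R\|_\cH^2\le C\kappa t+\|S\|_2\|R_\perp\|_*\le C\kappa t+C\delta\|R\|_F^2 .
\]
Proposition \ref{prop:samp}(c) now applies and gives $\|R\|_F\le12\|R\|_\cH$ and $h\le24\eta\|R\|_\cH$. Using the second bound of Proposition \ref{prop:samp}(b) in \eqref{eq:tau}, we obtain
\[
\kappa t\le\kappa\Big(\frac{15}\epsilon h\|R\|_\cH+\frac{101}{\epsilon^2}h^2\Big)\le C\delta\|R\|_\cH^2 .
\]
So $\|R\|_\cH^2\le C\delta\|R\|_\cH^2$. For small $\delta$ this forces $\|R\|_\cH=0$, and hence $R=0$. Finally $G\le\tau=\ip SZ=0$. $\Box$

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

\subsection{A problem in four variables}

Let $\theta=\sqrt{\bar\chi^2-1}$ and $\lambda=\bar\chi/s>1$. For a large constant $N$ define
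\[
u=\begin{pmatrix}1\\0\end{pmatrix},\quad
v=\frac\lambda{\bar\chi^2}\begin{pmatrix}1\\\theta\end{pmatrix},\quad
T_1=\begin{pmatrix}1+2\theta^2&-\theta\\-\theta&1\end{pmatrix}^{-1},\quad
T_2=\begin{pmatrix}N&0\\0&1/N\end{pmatrix}.
\]
Then $\|v\|=1/s$. The matrix $T_1^{-1}$ has trace $2\bar\chi^2$ and determinant $\bar\chi^2$, so $\chi(T_1^{1/2})=\bar\chi$. For $\xi,\zeta\in\dR^2$ let
\[
\Phi(\xi,\zeta)\triangleq(\xi-u)^TT_2(\xi-u)+(\zeta-v)^TT_1(\zeta-v).
\]

\begin{claim}\label{cl:barrier}
For $N$ large enough there are $\bar y,\Delta>0$ and vectors $\xi^*,\zeta^*$ with $\xi_2^*>\bar y$ and $\ip{\xi^*}{\zeta^*}=1$, such that
\[
\Phi(\xi,\zeta)\ge\Phi(\xi^*,\zeta^*)+\Delta\qquad\text{whenever }\xi_2=\bar y\text{ and }\ip\xi\zeta\le1 .
\]
\end{claim}

\emph{Proof:}
For $\xi\ne0$, the minimum of the second term of $\Phi$ over $\ip\xi\zeta\le1$ is
\[
\psi(\xi)=\frac{\max\{0,\ip\xi v-1\}^2}{\xi^TT_1^{-1}\xi}.
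\qquad\text{For }w\ge0,\quad\psi(1,\theta+w)=\frac{(v_2w+\lambda-1)^2}{w^2+\bar\chi^2}.
\]
Because $\lambda>1$, the last expression is strictly decreasing for $w\ge w_0\triangleq\lambda\theta/(\lambda-1)$. This is the only use of the assumption $s<\bar\chi$.

Put $\bar y=\theta+w_0$, $\xi^*=(1,\bar y+1)^T$ and $2\Delta=\psi(1,\bar y)-\psi(\xi^*)>0$. Let $\zeta^*$ attain $\psi(\xi^*)$. The constraint is active there, since $\ip{\xi^*}v>1$. As $N\to\infty$, we have $\Phi(\xi^*,\zeta^*)\to\psi(\xi^*)$. On the set in the claim,
\[
\Phi\ge\inf_x\,[N(x-1)^2+\psi(x,\bar y)],
\]
and the right side tends to $\psi(1,\bar y)=\psi(\xi^*)+2\Delta$. $\Box$

\subsection{Definition of $M$}

Fix $N$ as in the claim, and so large that $\chi(T_2^{1/2})\ge\bar\chi$. Let $A$ be the $2\times2$ matrix whose columns are $\zeta^*$ and a unit vector orthogonal to $\xi^*$. It is invertible, and $A^T\xi^*=A^{-1}\zeta^*=(1,0)^T$.

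Let $E\in\dR^{n\times2}$ have $n/2$ rows $(1,0)$ and $n/2$ rows $(0,1)$. Put $U'=\gamma ET_1^{1/2}$ and $V'=\gamma ET_2^{1/2}$. The constant $\gamma>0$ is chosen so small that all rows of $U'$, $sV'$, $U'A$ and $V'A^{-T}$ have norm at most one. With $q=\gamma^2n/2$ we have $U'^TU'=qT_1$ and $V'^TV'=qT_2$. Number rows and columns from $0$, and define
\[
U=\frac1{\sqrt s}\begin{pmatrix}u^T\\U'\end{pmatrix},\quad
V=\sqrt s\begin{pmatrix}v^T\\V'\end{pmatrix},\quad
X^*=\begin{pmatrix}\xi^{*T}\\U'\end{pmatrix}A,\quad
Y^*=\begin{pmatrix}\zeta^{*T}\\V'\end{pmatrix}A^{-T}.
\]
Let $M=UV^T$. Then $G$ has slack $s$ at $(U,V)$, and $G(X^*,Y^*)=0$. The rows of $U,V$ are bounded, and $U^TU/n$ and $V^TV/n$ converge to positive multiples of $T_1$ and $T_2$. This gives the assertions about $\mu$, $\kappa$, $\sigma$ and $\chi(U,V)$.

\subsection{Existence of the local minimum}

With probability tending to one, \eqref{eq:event} holds with $\epsilon=1$ for the block $M'=U'V'^T$, and both row $0$ and column $0$ have $(1+o(1))np/2$ observations in each of the two index classes of $E$. We work on this event. The entry $(0,0)$ contributes $O(1/p)=o(n)$ to the loss at $(X^*,Y^*)$. Hence
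\begin{equation}\label{eq:test}
2\tilde F(X^*,Y^*)=q\,(\Phi(\xi^*,\zeta^*)+o(1)).
\end{equation}
For a general point, let $x_0^T,y_0^T$ be the rows with index $0$, and let $X',Y'$ be the remaining blocks. Define the continuous functions
\[
B_1=U'^\dag X',\qquad B_2=V'^\dag Y',\qquad\xi=B_2x_0,\qquad\zeta=B_1y_0 .
\]

\begin{claim}\label{cl:reduce}
Uniformly on the compact set $\mathcal L=\{\tilde F\le\tilde F(X^*,Y^*)\}$, the vectors $\xi,\zeta$ are bounded, and
\[
\|R\|_F=O(\sqrt n),\qquad\ip\xi\zeta\le1+o(1),\qquad2\tilde F\ge q\,(\Phi(\xi,\zeta)-o(1)).
\]
\end{claim}

\emph{Proof:}
On $\mathcal L$ we have $\tilde F=O(n)$. Since $\rho/n\to\infty$, all rows have norm at most $1+o(1)$. Thus $B_1,B_2,\xi,\zeta$ are bounded.

Apply Proposition \ref{prop:samp} to $M'$ and $R'=M'-X'Y'^T$, with $\beta_1=\beta_2=2$. Here $\sigma_2(M')$ is of order $n$, $\eta=O((np)^{-1/2})$ and $\|R'\|_\cH^2=O(n)$. Part (a) gives $\|R'\|_F=o(n)$, and part (c) then gives $\|R'\|_F=O(\sqrt n)$. The remaining $2n+1$ entries of $R$ are bounded, so $\|R\|_F=O(\sqrt n)$.

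Next, $B_1B_2^T=I-U'^\dag R'(V'^\dag)^T=I+o(1)$. Hence $B_1^{-1}$ is bounded, and $B_2^TB_1=I+o(1)$. Therefore $\ip\xi\zeta=x_0^TB_2^TB_1y_0\le1+o(1)$.

Finally, \eqref{eq:perp} gives $\|Y'-V'B_2\|_F=O(1)$. Without its corner entry, row $0$ of $R$ is the transpose of
\[
V'(u-\xi)-(Y'-V'B_2)x_0 .
\]
In the sampled norm, the second vector has length $O(p^{-1/2})=o(\sqrt n)$. The first has squared length $(1+o(1))\,q\,(\xi-u)^TT_2(\xi-u)$. Column $0$ contributes the other term of $\Phi$ in the same way. $\Box$

\vspace{0.2cm}
Minimize $\tilde F$ over the closed set $\{(X,Y):\xi_2\ge\bar y\}$, which contains $(X^*,Y^*)$. The minimum is attained in $\mathcal L$. Suppose a minimizer has $\xi_2=\bar y$. By Claim \ref{cl:reduce} and \eqref{eq:test},
\[
\Phi(\xi,\zeta)\le\Phi(\xi^*,\zeta^*)+o(1).
\]
Dividing $\zeta$ by $\max\{1,\ip\xi\zeta\}$ changes $\Phi$ by $o(1)$, so this contradicts Claim \ref{cl:barrier} for large $n$.

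Hence $\xi_2>\bar y$, and the minimizer is a local minimum of $\tilde F$. It satisfies $\|R\|_F=O(\sqrt n)=O(\sigma/\sqrt n)$ and $2\tilde F\ge q(\bar y^2/N-o(1))>0$. $\Box$

\appendix

\section{Proof of Theorem \ref{thm:global}}\label{app:global}

Assume \eqref{eq:event} with $\epsilon=1$, and let $(X,Y)$ be a local minimum. It lies in $K_1$ by Claim \ref{cl:K1}. Lemma \ref{lem:det} applies with the factorization \eqref{eq:anchor} and $s=2$.

\subsection{Bound on the Frobenius norms}

Let $z=3\max\{\|X\|_F^2,\|Y\|_F^2\}/(2\beta_T^2)$. By \eqref{eq:eta},
\[
\eta^2\le C\max\{1,z\}\,\frac{\mu^2r^5\kappa^2}{np}.
\]
If $z>3/2$, the contribution of $G_2$ gives $\tau\ge4\rho_2z(z-1)>2\nu z\sigma^2$. Under \eqref{eq:sample2}, this contradicts Lemma \ref{lem:det}(a). Hence $\|X\|_F,\|Y\|_F\le\beta_T$, and $\kappa\eta\le c$. By Lemma \ref{lem:det}(b), it remains to exclude the case $\sigma_r(Z)<\sigma/100$.

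\subsection{A descent direction on the inactive rows}

Suppose $\sigma_r(Z)<\sigma/100$. Let $J_1$ be the coordinate projection onto the rows with $\|X^{(i)}\|^2<\frac23\beta_1^2$, and define $J_2$ likewise for $Y$. Since $\|X\|_F\le\beta_T$, at most $m/(2\mu r)$ rows are excluded. Incoherence gives $\hU^TJ_1\hU\succeq\frac12I$, and similarly $\hV^TJ_2\hV\succeq\frac12I$. Thus
\[
\sigma_r(\hU^TJ_1MJ_2\hV)\ge\sigma/4,\qquad\sigma_r(\hU^TJ_1ZJ_2\hV)<\sigma/100 .
\]
So there are unit vectors $e,e'$ for which $u=J_1\hU e$ and $v=J_2\hV e'$ satisfy $u^TRv\ge0.24\sigma$. By Proposition \ref{prop:samp}(a), $u^TSv\ge\sigma/5$.

For $a,b\in\dR^r$ with $a^Tb=1$, consider
\[
\phi(t)=\tilde F(X+tub^T,\,Y+tva^T).
\]
The term $G_1$ is constant for small $|t|$. Where $\|X\|_F\le\beta_T$, the second derivative of the first term of $G_2$ in a unit direction is at most $21\rho_2/\beta_T^2$, and likewise for the second term. Near $(X,Y)$ both are therefore at most $\ell^2\triangleq25\rho_2/\beta_T^2$. Moreover, \eqref{eq:event} gives $\|uw^T\|_\cH^2\le1.1\|w\|^2$ for every $w$, and likewise for $v$. With
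\[
\bar X=\begin{pmatrix}X\\\ell I\end{pmatrix},\qquad\bar Y=\begin{pmatrix}Y\\\ell I\end{pmatrix},
\]
we obtain
\begin{align*}
\frac{\phi(t)+\phi(-t)-2\phi(0)}{t^2}
&\le\|u(Yb)^T+(Xa)v^T\|_\cH^2+\ell^2(\|a\|^2+\|b\|^2)-2u^TSv+O(t^2)\\
&\le2.2\,(\|\bar Xa\|^2+\|\bar Yb\|^2)-0.4\sigma+O(t^2).
\end{align*}
Since $\nu\le10^{-5}$, Weyl's inequality gives
\[
0<\bar\sigma\triangleq\sigma_r(\bar X\bar Y^T)\le\sigma/100+2\ell\beta_T+\ell^2\le0.05\sigma .
\]
Let $\bar x,\bar y$ be left and right singular vectors for $\bar\sigma$. Choose $a=\bar Y^T\bar y/\sqrt{\bar\sigma}$ and $b=\bar X^T\bar x/\sqrt{\bar\sigma}$. Then $a^Tb=1$ and $\|\bar Xa\|^2=\|\bar Yb\|^2=\bar\sigma$. The second difference above is at most $-0.18\sigma+O(t^2)$, so $(X,Y)$ is not a local minimum. This contradiction completes the proof. $\Box$

{\footnotesize
\begin{thebibliography}{99}
\bibitem{CR} E. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol. 9, 2009.
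\bibitem{KMO} R. Keshavan, A. Montanari, and S. Oh, ``Matrix completion from a few entries,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{LRSST} J. Lee, B. Recht, R. Salakhutdinov, N. Srebro, and J. Tropp, ``Practical large-scale optimization for max-norm regularization,'' in \emph{NIPS}, 2010.
\bibitem{SL} R. Sun and Z.-Q. Luo, ``Guaranteed matrix completion via non-convex factorization,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016. arXiv:1411.8003.
\bibitem{CW} Y. Chen and M. Wainwright, ``Fast low-rank estimation by projected gradient descent: General statistical and algorithmic guarantees,'' arXiv:1509.03025.
\bibitem{ZL} Q. Zheng and J. Lafferty, ``Convergence analysis for rectangular matrix completion using Burer--Monteiro factorization and gradient descent,'' arXiv:1605.07051.
\bibitem{PKBCS} D. Park, A. Kyrillidis, S. Bhojanapalli, C. Caramanis, and S. Sanghavi, ``Provable Burer--Monteiro factorization for a class of norm-constrained matrix problems,'' arXiv:1606.01316.
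\bibitem{BMP} F. Bach, J. Mairal, and J. Ponce, ``Convex sparse matrix factorizations,'' arXiv:0812.1869.
\bibitem{Z} R. Y. Zhang, ``Nonnegative low-rank matrix recovery can have spurious local minima,'' arXiv:2505.03717.
\bibitem{GLM} R. Ge, J. D. Lee, and T. Ma, ``Matrix completion has no spurious local minimum,'' arXiv:1605.07272.
\bibitem{GJZ} R. Ge, C. Jin, and Y. Zheng, ``No spurious local minima in nonconvex low rank problems: A unified geometric analysis,'' arXiv:1704.00708.
\bibitem{CL} J. Chen and X. Li, ``Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA,'' arXiv:1711.01742.
\bibitem{CLM} J. Chen, X. Li, and Z. Ma, ``Nonconvex matrix completion with linearly parameterized factors,'' arXiv:2003.13153.
\bibitem{HLB} W. Ha, H. Liu, and R. F. Barber, ``An equivalence between critical points for rank constraints versus low-rank factorizations,'' arXiv:1812.00404.
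\bibitem{OPY} W. Ouyang, T. K. Pong, and M.-C. Yue, ``Burer--Monteiro factorizability of nuclear norm regularized optimization,'' arXiv:2505.00349.
\bibitem{MZ} A. D. McRae and R. Y. Zhang, ``Sharp recovery and landscape guarantees for the nonconvex matrix LASSO,'' arXiv:2604.19381.
\bibitem{CLL} J. Chen, D. Liu, and X. Li, ``Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization,'' arXiv:1901.06116.
\bibitem{MLC} C. Ma, Y. Li, and Y. Chi, ``Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing,'' arXiv:2101.05113.
\bibitem{CLY} J.-F. Cai, X. Lu, and J. You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048.
\bibitem{BJ} S. Bhojanapalli and P. Jain, ``Universal matrix completion,'' arXiv:1402.2324.
\bibitem{Mar} J. M. Mart\'inez, ``Local minimizers of quadratic functions on Euclidean balls and spheres,'' \emph{SIAM J. Optim.}, vol. 4, 1994.
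\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{LR} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Ann. Statist.}, vol. 43, 2015.
\bibitem{T} J. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{GR} W. Greub and W. Rheinboldt, ``On a generalization of an inequality of L. V. Kantorovich,'' \emph{Proc. Amer. Math. Soc.}, vol. 10, 1959.
\end{thebibliography}
}
\end{document}
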